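# Posterior Matching over Memoryless Channels with Finite Mutual Information: A Fixed-Point Criterion and Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic posterior matching feedback scheme of Shayevitz and Feder, for a real-alphabet memoryless channel and an input distribution with mutual information $0<I<\infty$. We prove that the scheme achieves every rate below $I$ if and only if its kernel has no fixed point. No regularity, ergodicity or capacity assumption is needed. In the absence of fixed points, we bound the error exponent of variable rate decoding from below at all rates under $I$, and the bound is exact for finite input alphabets. Under a uniform fixed-point condition and weak continuity, both of which hold for additive noise channels, the error probability of fixed rate decoding decays exponentially at all rates under $I$. Every pair with $0<I<\infty$ meets these two conditions after one fixed rearrangement of its normalized input. Finally, for a finite input alphabet, a fixed-point free kernel and a capacity achieving input of positive finite dispersion, we show that the scheme obeys the normal approximation.

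## 1 Introduction

Noiseless feedback leaves the capacity of a memoryless channel unchanged, but it permits very simple codes. The classical examples are those of Horstein [1] for the binary symmetric channel (BSC) and of Schalkwijk and Kailath [2] for the Gaussian channel. Shayevitz and Feder [3] recognized both as instances of *posterior matching*. The message is a uniform point of the unit interval. At each step the transmitter evaluates the receiver's posterior c.d.f. at that point, and shapes the result into the desired input distribution. The posterior is updated by composition with a random monotone map, called the *kernel*.

The main theorem of [3] states that the scheme achieves the mutual information $I$ under two hypotheses. The first is a regularity condition on the channel density. The second is that an associated Markov chain is ergodic, or else that the kernel has no fixed point and the input achieves the unconstrained capacity. The same paper shows that a fixed point rules out every positive rate. Its error analysis applies below certain rate thresholds, and it leaves open when these thresholds reach $I$.

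Later work took two directions. Mesa, Ma, Gorantla and Coleman [4] kept the scheme deterministic, and showed that ergodicity of the encoder state is equivalent both to recoverability of the message and to achieving all rates below capacity. Their criterion concerns the whole process, and still has to be verified for each channel. Other authors changed the scheme. Li and El Gamal [5] added random shifts known to both terminals, and obtained error exponents at all rates for discrete memoryless channels (DMCs). Shayevitz and Feder [6] used such shifts over general alphabets, under monotonicity and moment conditions. Variable-length versions are analyzed in [7] for DMCs and in [8] for binary-input symmetric channels. For the BSC, exponential convergence of the posterior was studied in [9, 10].

In this paper we analyze the original scheme, with no common randomness, assuming throughout that $0<I<\infty$. We show that the necessary condition of [3] is also sufficient: a fixed-point free kernel by itself yields ergodicity, every rate below $I$, and the input constraints (Theorem 4.1). We then obtain error estimates that ergodicity alone does not supply.

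- For a fixed-point free kernel, variable rate decoding attains every exponent below $\lambda(1-R/I)$, with an explicit $\lambda\in[0,\infty]$. This is exact for finite input alphabets (Theorem 5.1).
- For a uniformly fixed-point free kernel and a weakly continuous channel, fixed rate decoding has a positive exponent at every $R<I$ (Theorem 5.2).
- For a uniformly fixed-point free kernel, a capacity achieving input of positive finite dispersion, and a mild quantization condition, the normal approximation holds (Theorem 5.3).
- Every pair has a deterministic, time-invariant variant of the scheme whose error decays exponentially at every $R<I$ (Theorem 6.1).

Several of our tools have precedents. Controlling random monotone maps through a maximal inequality and the ergodic theorem is a technique from random dynamics; see Malicet [11] and also [12]. A maximal inequality appears in [6] as well. Splitting transmission into phases and tracking a negative moment of the posterior follow [5]. Fractional powers of the posterior tails are in the spirit of [9], and the potential $\sqrt{t(1-t)}$ is familiar from polarization theory.

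Section 2 fixes the setting and Section 3 introduces our conditions. Section 4 proves the main theorem. Section 5 treats the error probability, and Section 6 treats variants and fixed message points. Section 7 lists what remains open. Three proofs are deferred to the Appendix.

## 2 Preliminaries

### 2.1 Notations and Definitions

Logarithms are to base 2, $|J|$ is the length of an interval $J$, and $d_{TV}$ is total variation distance. For $0<s<1$, the Rényi divergence of order $1-s$ is
$$D_{1-s}(P\|P')=-\frac1s\log\int (dP)^{1-s}(dP')^{s}.$$
We use two facts from [13]. This divergence increases to $D(P\|P')$ as $s\downarrow0$. For distributions on $\mathbb R$, it is jointly lower semicontinuous under weak convergence.

An *input/channel pair* $(P_X,P_{Y|X})$ has real alphabets and satisfies $0<I\triangleq I(X;Y)<\infty$. Put $Q=P_Y$ and
$$W_\theta=P_{Y|X}(\cdot\,|F_X^{-1}(\theta)),\qquad W_J=\frac1{|J|}\int_JW_\theta\,d\theta .$$
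Then $I=\int_0^1D(W_\theta\|Q)\,d\theta$. Since this is finite, there is a jointly measurable $f\ge0$ with $W_\theta(dy)=f(\theta,y)Q(dy)$ for almost all $\theta$, and $\int_0^1f(\theta,y)\,d\theta=1$ for all $y$. The *kernel* and its generalized inverse are
$$F_y(\theta)=\int_0^\theta f(t,y)\,dt,\qquad \omega_y(u)=\min\{\theta\in[0,1]:F_y(\theta)\ge u\}.$$
The kernel is continuous and nondecreasing, and we extend it by $0$ and $1$ outside $[0,1]$. For $t\in[0,1]$, $u\in(0,1)$ and $|J|>0$,
$$\omega_y(u)\le t\iff u\le F_y(t),\qquad \frac{dW_J}{dQ}(y)=\frac{|F_y(J)|}{|J|}.\tag{1}$$
The pair $(\Theta,Y)$ has density $f$ with respect to the product of Lebesgue measure and $Q$. In particular $Y\sim Q$.

### 2.2 The Posterior Matching Scheme

The message point $\Theta_0$ is uniform on $(0,1)$. The scheme of [3] is
$$\Theta_1=\Theta_0,\qquad X_n=F_X^{-1}(\Theta_n),\qquad \Theta_{n+1}=F_{Y_n}(\Theta_n),$$
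where $Y_n$ is the channel's response to $X_n$. Let $G_0$ be the identity, and put
$$G_n=F_{Y_n}\circ\cdots\circ F_{Y_1},\qquad S_n=\sum_{k=1}^n\log f(\Theta_k,Y_k).$$
The following properties are essentially from [3].

**Lemma 2.1.**

1. $\Theta_{n+1}$ is uniform and independent of $Y^n$. The outputs are i.i.d. with law $Q$, and $\{(\Theta_n,Y_n)\}$ is stationary.
2. $\Theta_n=\omega_{Y_n}(\Theta_{n+1})$ a.s. For each $t$, the events $\{\Theta_0\le t\}$ and $\{\Theta_{n+1}\le G_n(t)\}$ agree a.s.
3. $G_n$ is the c.d.f. of $\Theta_0$ given $Y^n$. It has a density $g_n$ with $g_n(\Theta_0)=2^{S_n}$.

*Proof.* See the Appendix. ∎

Our arguments for a general pair use only the family $(W_\theta)$. Each statement about the left end of the interval therefore has a mirror image, obtained by replacing $\theta$ with $1-\theta$.

### 2.3 Decoding Rules

We use the definitions of [3]. A decoding rule maps $Y^n$ to an interval $\Delta_n\subseteq(0,1)$. Its error probability is $p_e(n)=\mathbb P(\Theta_0\notin\Delta_n)$. It *achieves* $R$ if $p_e(n)\to0$ and $\mathbb P(|\Delta_n|>2^{-nR})\to0$.

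The *optimal fixed rate rule* selects the most probable interval of length $2^{-nR}$. We write $p(n,R)$ for its error probability. The *optimal variable rate rule* with target $\delta_n$ selects a shortest interval of posterior mass at least $1-\delta_n$.

Both rules are controlled by the posterior mass far from the message point,
$$T_n(R)=G_n(\Theta_0-2^{-nR})+1-G_n(\Theta_0+2^{-nR}).$$
Indeed, if $R<R'$ and $n$ is large, then
$$\text{some interval of length }2^{-nR}\text{ has posterior mass at least }1-T_n(R').\tag{2}$$

## 3 Conditions on Input/Channel Pairs

Cutting the interval at $\theta\in(0,1)$ produces a binary-input channel with output laws $W_{[0,\theta]}$ and $W_{[\theta,1]}$. Let $z(\theta)$ be their Bhattacharyya coefficient and $d(\theta)$ their total variation distance. With $\sigma(t)=\sqrt{t(1-t)}$, relation (1) gives
$$\mathbb E\,\sigma(F_Y(\theta))=z(\theta)\sigma(\theta),\qquad \mathbb E(\theta-F_Y(\theta))^+=\theta(1-\theta)d(\theta).\tag{3}$$
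Thus $z$ is continuous on $(0,1)$. We also have the standard bound $z\le\sqrt{1-d^2}$, and $z(\theta)=1$ exactly when $F_Y(\theta)=\theta$ a.s.

Consider the following properties.

**(P1)** *The kernel is fixed-point free:* $z(\theta)<1$ for all $\theta\in(0,1)$.

**(P2)** *The kernel is uniformly fixed-point free:* $z_*\triangleq\sup_\theta z(\theta)<1$.

**(P3)** *Weak continuity:* the restriction of $\theta\mapsto W_\theta$ to some set of full measure is weakly continuous.

**(P4)** *Small quantization loss:* $\kappa(\delta)\log(1/\delta)\to0$ as $\delta\to0$. Here $\kappa(\delta)$ is the supremum of $\sum_i\int_{J_i}D(W_\theta\|W_{J_i})\,d\theta$ over finite families of non-overlapping intervals of length less than $\delta$.

Property (P1) is condition (A3) of [3], and is the only one used in the main theorem. Under (P2), iterating (3) gives
$$\mathbb E[\sigma(G_{n+m}(t))\mid Y^n]\le z_*^m\,\sigma(G_n(t)).\tag{4}$$

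**Lemma 3.1.**

1. Let $h:\mathbb R\to[0,1]$ be measurable, and set $b(\theta)=\int h\,dW_\theta-\int h\,dQ$. Suppose that for some $\theta_*,c\in(0,1)$ we have, almost everywhere, $b\le0$ on $(0,\theta_*)$, $b\ge0$ on $(\theta_*,1)$, and $|b|\ge c$ on $(0,c)\cup(1-c,1)$. Then (P2) holds.
2. Every additive noise pair $Y=X+Z$, with $Z$ independent of $X$, satisfies (P2) and (P3).
3. If $P_X$ has finite support, then (P3) and (P4) hold, and (P1) implies (P2). Moreover, (P2) holds after a suitable permutation of the inputs. No permutation is needed for a binary input.

*Proof.* See the Appendix. ∎

## 4 Achieving the Mutual Information

### 4.1 Main Result

**Theorem 4.1 (Achievability).** *For an input/channel pair with $0<I<\infty$, the following are equivalent.*

1. *The kernel is fixed-point free.*
2. *The process $\{(\Theta_n,Y_n)\}$ is ergodic.*
3. *$T_n(R)\to0$ a.s. for every $R\in(0,I)$.*
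4. *Every $R\in(0,I)$ is achieved by the optimal fixed rate rule, and by the optimal variable rate rule with suitable targets.*
5. *Some decoding rule achieves some positive rate.*

*When these hold, $n^{-1}\sum_{k\le n}\eta(X_k)\to\mathbb E\eta(X)$ a.s. for every $\eta$ with $\mathbb E|\eta(X)|<\infty$.*

The necessity of statement 1 is due to [3], and a link between ergodicity and achievability is the subject of [4]. The new point is that statement 1 alone implies all the others. Our proof does not rely on either paper's achievability result.

**Example 4.1 (General DMC).** The conditions given in [3] for a DMC require nonzero transition probabilities. For a general input distribution they also require a certain ratio of logarithms to be irrational, and it is suggested there that this may be unnecessary. Theorem 4.1 removes both requirements.

**Example 4.2 (Additive noise).** By Lemma 3.1, the scheme achieves $I$ for any noise law and any input law with $0<I<\infty$. Neither law needs a density or a finite moment.

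### 4.2 Proof of Theorem 4.1

The proof has three steps. A martingale argument first shows that the outputs determine the message point, which gives ergodicity. Next we bound the stretching of short intervals by an average of the density. This bound is always integrable, so no regularity is required. Finally, an interval of length $2^{-nR}$ adjacent to the message point must reach a fixed size at a time from which the zero-rate behavior is already favorable.

**Lemma 4.1.** *Assume (P1). Almost surely, $G_n(t)\to0$ for all $t<\Theta_0$ and $G_n(t)\to1$ for all $t>\Theta_0$. There is a measurable $\chi$ with $\Theta_k=\chi(Y_k,Y_{k+1},\ldots)$ a.s. for all $k$.*

*Proof.* For fixed $t$, the bounded martingale $G_n(t)$ converges a.s. to $G_\infty(t)=\mathbb P(\Theta_0\le t\mid Y^\infty)$. The function
$$\zeta(\theta)=\sigma(\theta)-\mathbb E\sigma(F_Y(\theta))$$
is continuous on $[0,1]$, vanishes at the endpoints, and is positive inside by (P1). We have
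$$\mathbb E\zeta(G_n(t))=\mathbb E\sigma(G_n(t))-\mathbb E\sigma(G_{n+1}(t))\to0 .$$
Hence $\mathbb E\zeta(G_\infty(t))=0$, so $G_\infty(t)\in\{0,1\}$ a.s. A conditional probability with values in $\{0,1\}$ equals the indicator of its event a.s.

Applying this to all rational $t$ and using monotonicity gives the first claim. It also shows that $\Theta_1$ is a measurable function of $Y^\infty$. Stationarity gives the same representation for every $k$. ∎

The state process is therefore a stationary function of an i.i.d. sequence. The ergodic theorem then applies to any integrable function of $(\Theta_k,Y_k,Y_{k+1},\ldots)$.

For $0<\delta\le\infty$, define
$$a_\delta(\theta,y)=\inf\left\{\log\frac{|F_y(J)|}{|J|}:\ J\subseteq[0,1]\text{ a closed interval},\ \theta\in J,\ 0<|J|<\delta\right\}.$$
By continuity it suffices to use rational endpoints, so $a_\delta$ is measurable.

**Lemma 4.2.** *Each $a_\delta(\Theta,Y)$ is integrable, and $\mathbb Ea_\delta(\Theta,Y)\uparrow I$ as $\delta\downarrow0$.*

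*Proof.* Fix $y$ and $t>0$. The set $\{\theta:a_\infty(\theta,y)<-t\}$ is a countable union of intervals $J$ whose posterior mass $|F_y(J)|$ is less than $2^{-t}|J|$. Any finite family of intervals has a subfamily with the same union that covers each point at most twice. The set therefore has posterior mass at most $2^{1-t}$, and averaging over $y$ gives
$$\mathbb P(a_\infty(\Theta,Y)<-t)\le2^{1-t}.$$
Since $a_\infty\le0$, it is integrable. By Lebesgue's differentiation theorem, $a_\delta\uparrow\log f$ almost everywhere as $\delta\downarrow0$. The limit is integrable with mean $I$, so monotone convergence completes the proof. ∎

The next lemma transfers any zero-rate estimate to all rates below $I$.

**Lemma 4.3.** *Assume (P1), and let $\varepsilon_m$ be a positive nonincreasing sequence. Suppose that a.s., for every $t<\Theta_0$, we have $G_m(t)\le\varepsilon_m$ for all large $m$. If $0<R<I$ and $0<\beta<1-R/I$, then a.s.*
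$$G_n(\Theta_0-2^{-nR})\le\varepsilon_{\lfloor\beta n\rfloor}\quad\text{for all large }n.$$

*Proof.* Choose $R'$ with $R/(1-\beta)<R'<I$, and then $\delta$ with $\mathbb Ea_\delta>R'$. For an integer $N$, let
$$H_k=\{F_{Y_{k+m-1}}\circ\cdots\circ F_{Y_k}(\Theta_k-\delta)\le\varepsilon_m\text{ for all }m\ge N\}.$$
Define $\xi_k=a_\delta(\Theta_k,Y_k)$ on $H_k$, and $\xi_k=a_\infty(\Theta_k,Y_k)$ otherwise. By hypothesis, $\mathbb P(H_1)\to1$ as $N\to\infty$. By Lemma 4.2 and dominated convergence, we may fix $N$ with $\mathbb E\xi_1>R'$.

Put $\ell=n-\lfloor\beta n\rfloor$. By the ergodic theorem, a.s. for all large $n$,
$$\sum_{k\le\ell}\xi_k>\ell R'>nR,\qquad \lfloor\beta n\rfloor\ge N,\qquad \Theta_0>2^{-nR}.$$
For such $n$, consider the intervals $J_k=[G_{k-1}(\Theta_0-2^{-nR}),\Theta_k]$. They satisfy $|J_1|=2^{-nR}$ and $J_{k+1}=F_{Y_k}(J_k)$. Their lengths are positive, because $a_\infty(\Theta_k,Y_k)$ is a.s. finite.

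Suppose that for each $k\le\ell$, either $H_k$ fails or $|J_k|<\delta$. Then $\log(|J_{k+1}|/|J_k|)\ge\xi_k$ for all these $k$. Summing gives $|J_{\ell+1}|>1$, which is impossible.

So there is $k\le\ell$ at which $H_k$ holds and the left endpoint of $J_k$ is at most $\Theta_k-\delta$. Apply the remaining $n-k+1>\lfloor\beta n\rfloor$ maps. By monotonicity,
$$G_n(\Theta_0-2^{-nR})\le\varepsilon_{n-k+1}\le\varepsilon_{\lfloor\beta n\rfloor}.\qquad∎$$

We can now prove the theorem. Assume statement 1. Lemma 4.1 gives statement 2, and the ergodic theorem gives the claim about $\eta$. Lemma 4.1 also lets us apply Lemma 4.3 and its mirror image with any constant sequence $\varepsilon_m=\varepsilon>0$. This gives statement 3.

Assume statement 3 and take $R<R'<I$. By (2), $p(n,R)\le\mathbb ET_n(R')$ for large $n$, and the right side tends to zero. For the variable rate rule, choose $\delta_n\to0$ slowly enough that $\mathbb P(T_n(R')>\delta_n)\to0$, and use (2) again. This proves statement 4, which implies statement 5.

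Finally, suppose $F_Y(\theta_*)=\theta_*$ a.s. for some $\theta_*\in(0,1)$. Then $G_n(\theta_*)=\theta_*$ a.s. By Lemma 2.1, the indicator of $\{\Theta_n\le\theta_*\}$ does not depend on $n$, so statement 2 fails. An interval that does not contain $\theta_*$ has posterior mass at most $\max(\theta_*,1-\theta_*)$. Hence, for any rule,
$$1-p_e(n)\le\max(\theta_*,1-\theta_*)+2\cdot2^{-nR}+\mathbb P(|\Delta_n|>2^{-nR}),\tag{5}$$
and statement 5 fails. ∎

## 5 Error Probability Analysis

### 5.1 Variable Rate Decoding

Define
$$\lambda_0=\sup_{0<s<1}\liminf_{t\downarrow0}D_{1-s}(Q\|W_{[0,t]}),\qquad \lambda_1=\sup_{0<s<1}\liminf_{t\uparrow1}D_{1-s}(Q\|W_{[t,1]}),$$
and let $\lambda=\min(\lambda_0,\lambda_1)$.

Property (P2) makes $\lambda$ positive. Indeed, $\sqrt x\le\sigma(x)+x$ on $[0,1]$, so (3) gives $\mathbb E\sqrt{F_Y(t)/t}\le z_*+\sqrt t$. Taking $s=1/2$ and using symmetry yields $\lambda\ge2\log(1/z_*)$.

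**Theorem 5.1.** *Assume (P1), and let $0<R<I$. Almost surely,*
$$\liminf_{n\to\infty}-\frac1n\log T_n(R)\ge\lambda\left(1-\frac RI\right).\tag{6}$$
*The optimal variable rate rule with target $2^{-nE}$ achieves $R$ whenever $0<E<\lambda(1-R/I)$.*

*Suppose also that $P_X$ has finite support, with extreme points $x_{\min}$ and $x_{\max}$. Then*
$$\lambda=\min_{x\in\{x_{\min},x_{\max}\}}D(P_Y\|P_{Y|X=x}),$$
*and (6) holds as a limit with equality. No rule with $p_e(n)\le2^{-nE}$ and $E>\lambda(1-R/I)$ achieves $R$.*

*Proof.* We may assume $\lambda>0$ when proving (6). Take $0<E_1<E_2<\lambda$. By (1) and the definition of $\lambda_0$, there are $s\in(0,1)$ and $t_0>0$ such that
$$\mathbb E F_Y(t)^s\le2^{-sE_2}t^s\qquad(0\le t\le t_0).$$
For fixed $t$ and $k$, iteration gives
$$\mathbb E\big[G_m(t)^s;\ G_j(t)\le t_0\text{ for }k\le j<m\big]\le2^{-sE_2(m-k)}.$$
Apply Markov's inequality and the Borel–Cantelli lemma. On the event that $G_j(t)\le t_0$ for all $j\ge k$, we get $G_m(t)\le2^{-mE_1}$ eventually, a.s.

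By Lemma 4.1, this event holds for some $k$ whenever $t<\Theta_0$. Taking $t$ rational and using monotonicity verifies the hypothesis of Lemma 4.3 with $\varepsilon_m=2^{-mE_1}$. That lemma and its mirror image give (6), on letting $E_1\uparrow\lambda$ and $\beta\uparrow1-R/I$. The decoding claim follows from (2), with $R'$ slightly above $R$.

Now let the support be finite and put $q=P_X(x_{\min})$. For $t\le q$ we have $W_{[0,t]}=P_{Y|X=x_{\min}}$, and similarly at the other end. This gives the formula for $\lambda$. For equality in (6), we may assume $\lambda=\lambda_0<\infty$.

Fix $0<c<R/I$, and put $k=\lfloor cn\rfloor$ and $h=2^{-nR}$. By Lemma 2.1,
$$\mathbb E\big[(G_k(\Theta_0)-G_k(\Theta_0-h))\,2^{-S_k}\big]\le\mathbb E\int_0^1(G_k(\theta)-G_k(\theta-h))\,d\theta\le h.$$
Also, $G_k(\Theta_0)$ is uniform. By Borel–Cantelli, a.s. for large $n$,
$$G_k(\Theta_0)-G_k(\Theta_0-h)\le n^22^{S_k-nR},\qquad G_k(\Theta_0)\ge n^{-2}.$$
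Since $S_k/k\to I$, it follows that $G_k(\Theta_0-h)\ge1/(2n^2)$ eventually.

Let $r(y)=F_y(q)/q$. Then $\mathbb E\log r(Y)=-\lambda$ and $F_y(t)\ge r(y)\min(t,q)$. The numbers $u_j=\min(G_j(\Theta_0-h),q)$ satisfy $u_j\ge\min(q,r(Y_j)u_{j-1})$. Therefore
$$T_n(R)\ge u_n\ge u_k\min_{k\le j\le n}\ \prod_{l=j+1}^nr(Y_l).$$
By the strong law, $\sum_{l\le j}\log r(Y_l)=-j\lambda+o(n)$ uniformly in $j\le n$. Hence $-\log T_n(R)\le(1-c)n\lambda+o(n)$. Letting $c\uparrow R/I$ proves equality.

Lastly, suppose $p_e(n)\le2^{-nE}$ with $E>\lambda(1-R/I)$. By Borel–Cantelli, a.s. for large $n$, the interval $\Delta_n$ contains $\Theta_0$ and its complement has posterior mass at most $n^22^{-nE}$. If also $|\Delta_n|\le2^{-nR}$, then $T_n(R)\le n^22^{-nE}$. By the limit just proved, this can occur only finitely often. ∎

The straight line in (6) has the form of Burnashev's exponent [14], although here the transmission time is fixed and the rate is random.

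**Example 4.1 (General DMC, continued).** For a BSC with crossover probability $p\in(0,\frac12)$ and uniform input, the exact exponent is $-\frac12\log(4p(1-p))\cdot(1-R/I)$. The error analysis of [3] did not yield a positive rate for this channel.

**Example 4.2 (Additive noise, continued).** Let $X$ and $Z$ be unit exponentials, so that $I\approx0.8327$. Lower semicontinuity gives $\lambda_0\ge D(P_Y\|P_Z)=\mathbb E\log Y\approx0.61$. The law $W_{[t,1]}$ lives on a set whose $Q$-measure tends to zero as $t\uparrow1$, so Hölder's inequality gives $\lambda_1=\infty$. We obtain an exponent of about $0.61(1-R/I)$ for all $R<I$. The bound in [3] is about $0.61-2R$, and it stops at $R\approx0.305$.

### 5.2 Fixed Rate Decoding

Let $\mathsf E(R)=\liminf_n-\frac1n\log p(n,R)$.

**Theorem 5.2.**

1. *Under (P2), $\mathsf E(R)\ge\log(1/z_*)-R$.*
2. *Under (P2) and (P3), $\mathsf E(R)>0$ for every $R\in(0,I)$.*
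3. *If (P1) fails, or if $z(\theta)\to1$ at one of the endpoints, then $\mathsf E(R)=0$ for all $R>0$.*

*In particular, if $z$ has limits at both endpoints, then (P2) holds if and only if $\mathsf E(R)>0$ for some $R>0$.*

Divide $[0,1]$ into $M$ equal cells $C_1,\ldots,C_M$, and let $K$ index the cell containing $\Theta_0$. The posterior probability of cell $j$ is $\pi_k(j)=|G_k(C_j)|$. Put
$$e(n,M)=\mathbb E[1-\pi_n(K)]=\mathbb E\sum_j\pi_n(j)(1-\pi_n(j)).$$
Since $\sum_j\pi_n(j)^2\le\max_j\pi_n(j)$, this bounds the error of choosing the most probable cell. In particular, $p(n,R)\le e(n,\lceil2^{nR}\rceil)$.

For $\delta\in(0,1]$, let $\tau=\inf\{k\ge0:\pi_k(K)\ge\delta\}$.

**Lemma 5.1.** *Under (P2), $e(n+m,M)\le\mathbb P(\tau>n)+z_*^m/\delta$.*

*Proof.* Let $\tau_j$ be the first time at which $\pi_k(j)\ge\delta$. Then
$$\mathbb E[1-\pi_{n+m}(K);\tau\le n]=\sum_j\mathbb E[\pi_{n+m}(j)(1-\pi_{n+m}(j));\tau_j\le n].$$
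For $0\le a\le b\le1$,
$$(b-a)(1-b+a)\le a(1-a)+b(1-b)\le\tfrac12(\sigma(a)+\sigma(b)).$$
Apply this to the endpoints of $G_{n+m}(C_j)$, and use (4). The $j$th term is at most $z_*^m\,\mathbb P(\tau_j\le n)$. Doob's inequality for the martingale $\pi_k(j)$ gives $\mathbb P(\tau_j\le n)\le1/(M\delta)$. Summing over $j$ finishes the proof. ∎

**Lemma 5.2.** *Assume (P2). If $\varphi$ is a step function with finitely many steps and $\int_0^1\varphi>R'$, then $\mathbb P\big(\sum_{k\le n}\varphi(\Theta_k)<nR'\big)$ decays exponentially in $n$.*

*Proof.* See the Appendix. ∎

We also need the one-step evolution of the true cell. Let $J_k=G_{k-1}(C_K)$. By Lemma 2.1, given $(K,Y^{k-1})$, the state $\Theta_k$ is uniform on $J_k$, and so $Y_k\sim W_{J_k}$. By (1),
$$\rho_k\triangleq\frac{\pi_k(K)}{\pi_{k-1}(K)}=\frac{dW_{J_k}}{dQ}(Y_k),\qquad \prod_{k\le n}\rho_k=M\pi_n(K)\le M.\tag{7}$$

*Proof of Theorem 5.2.* **Claim 1.** Take $n=0$ and $\delta=1/M$ in Lemma 5.1. Then $\tau=0$, so $e(m,M)\le Mz_*^m$.

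**Claim 2.** Choose $R'<I$ and $\beta>0$ with $(1-\beta)R'>R$. By monotone convergence, there is $s\in(0,1)$ with
$$\int_0^1D_{1-s}(W_\theta\|Q)\,d\theta>R'.$$
Define a step function $\varphi_\ell\ge0$ as follows. On each dyadic interval $A$ of length $2^{-\ell}$, its value is
$$\min\Big\{\ell,\ \inf_JD_{1-s}(W_J\|Q)\Big\},$$
where $J$ ranges over the intervals that meet the closure of $A$ and have $0<|J|<2^{-\ell}$.

By (P3), for almost every $\theta$, we have $W_J\to W_\theta$ weakly whenever both endpoints of $J$ tend to $\theta$. Lower semicontinuity gives $\liminf_\ell\varphi_\ell(\theta)\ge D_{1-s}(W_\theta\|Q)$. By Fatou's lemma we can fix $\ell$ with $\int\varphi_\ell>R'$. Put $\delta=2^{-\ell}$.

By (7),
$$\mathbb E[\rho_k^{-s}\mid K,Y^{k-1}]=2^{-sD_{1-s}(W_{J_k}\|Q)}.$$
Thus the product $\prod_{k\le n}\rho_k^{-s}\,2^{sD_{1-s}(W_{J_k}\|Q)}$ has mean one. On $\{\tau>n\}$, each $J_k$ with $k\le n$ contains $\Theta_k$ and is shorter than $\delta$. On that event the product is therefore at least $M^{-s}2^{s\sum_k\varphi_\ell(\Theta_k)}$. Markov's inequality yields
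$$\mathbb P(\tau>n)\le M^s2^{-snR'}+\mathbb P\Big(\sum_{k\le n}\varphi_\ell(\Theta_k)<nR'\Big).$$

For block length $N$, take $M=\lceil2^{NR}\rceil$, $n=\lfloor(1-\beta)N\rfloor$ and $m=N-n$. By Lemmas 5.1 and 5.2, $e(N,M)$ is bounded by three terms, each exponentially small in $N$.

**Claim 3.** If (P1) fails, use (5). Otherwise, by symmetry, suppose $z(\theta)\to1$ as $\theta\downarrow0$. Then $d(\theta)\to0$. Fix $\varepsilon>0$ with $1-\varepsilon>2^{-R}$, and choose $t_0$ such that $d\le\varepsilon$ on $(0,t_0]$.

Let $t\le t_0$, $x\in[0,1]$ and $x'=\min(x,t)$. By (3),
$$\mathbb E\min(F_Y(x),t)\ge\mathbb E\min(F_Y(x'),x')\ge(1-\varepsilon)\min(x,t).$$
Iterating and using Lemma 2.1,
$$\mathbb P(\Theta_0\le t,\ \Theta_{n+1}\le t)=\mathbb E\min(G_n(t),t)\ge(1-\varepsilon)^nt.$$

Take $t=(1-\varepsilon)^n/3$, so that $2^{-nR}\le t\le t_0$ for large $n$. Write $p=p(n,R)$, and let $A$ be the event that $\Delta_n$ meets $(0,t]$. Correct decoding on $A$ forces $\Theta_0\le2t$, so $\mathbb P(A)\le2t+p$. Since $A$ is independent of $\Theta_{n+1}$,
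$$3t^2\le p+t\,\mathbb P(A)\le2p+2t^2.$$
Thus $p\ge(1-\varepsilon)^{2n}/18$. Let $\varepsilon\downarrow0$.

The last assertion follows from claims 1 and 3 and the continuity of $z$. ∎

### 5.3 The Normal Approximation

Let $V=\operatorname{Var}\log f(\Theta,Y)$, and let $\mathsf N$ be the standard normal c.d.f.

**Theorem 5.3.** *Assume (P2), (P4) and $0<V<\infty$. Assume also that $D(W_\theta\|Q)=I$ for almost all $\theta$, as is the case for a capacity achieving input on a finite input alphabet. Let $M_n$ be integers with $\log M_n=nI+b\sqrt n+o(\sqrt n)$. Then the error probability of the most probable interval of length $1/M_n$ tends to $\mathsf N(b/\sqrt V)$. The same holds for the most probable of $M_n$ equal cells.*

*Proof.* The variables $\log f(\Theta_k,Y_k)-I$ are stationary ergodic martingale differences of variance $V$. By the central limit theorem for such sequences [15], $(S_n-nI)/\sqrt{nV}$ is asymptotically standard normal.

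For any decoded interval of length $1/M$ and any $\gamma>0$, Lemma 2.1 gives
$$\mathbb P(\Theta_0\in\Delta_n,\ S_n\le\log M-\gamma)\le2^{-\gamma}.$$
So the error probability is at least $\mathbb P(S_n\le\log M-\gamma)-2^{-\gamma}$. Taking $\gamma=\log n$ proves the lower bound for both rules.

For the upper bound, consider
$$L=\sum_{k\le n}\mathbf 1\{\tau\ge k\}\log\frac{f(\Theta_k,Y_k)}{\rho_k}.$$
The event $\{\tau\ge k\}$ is determined by $(K,Y^{k-1})$, and it implies $|J_k|<\delta$. Given $(K,Y^{k-1})$, the logarithm has mean
$$\frac1{|J_k|}\int_{J_k}D(W_\theta\|W_{J_k})\,d\theta.$$
Given $Y^{k-1}$, each cell has probability equal to the length of its image. Averaging over $K$ therefore gives $\mathbb EL\le n\kappa(\delta)$.

Given $(\Theta_0,Y^{k-1})$, the ratio $\rho_k/f(\Theta_k,Y_k)$ has mean at most one. Hence $\mathbb E2^{-L}\le1$, so $\mathbb EL^-\le1$ and $\mathbb EL^+\le n\kappa(\delta)+1$. On $\{\tau>n\}$, (7) gives $S_n\le L+\log M$. Markov's inequality and Lemma 5.1 now yield
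$$e(n+m,M)\le\mathbb P(S_n\le\log M+\gamma)+\frac{n\kappa(\delta)+1}{\gamma}+\frac{z_*^m}{\delta}.\tag{8}$$

Continuity of the kernel and (3) imply $z_*>0$. For block length $N$ and fixed $\varepsilon>0$, take
$$m=\lceil\varepsilon\sqrt N\rceil,\qquad n=N-m,\qquad\gamma=\varepsilon\sqrt N,\qquad\delta=z_*^{m/2}.$$
By (P4), $\kappa(\delta)=o(N^{-1/2})$, so the last two terms of (8) vanish. The first tends to $\mathsf N((b+\varepsilon+\varepsilon I)/\sqrt V)$. Let $\varepsilon\downarrow0$. ∎

**Example 4.1 (General DMC, continued).** Consider a DMC whose capacity achieving input is unique and has $V>0$. Wagner, Shende and Altuğ [16, Theorem 3] show that the optimal second-order rate with feedback at error probability $\epsilon$ is $\sqrt V\,\mathsf N^{-1}(\epsilon)$. By Lemma 3.1 and Theorem 5.3, posterior matching attains it after an input permutation. To obtain an ordinary deterministic code, keep the cell decoder and select a point in each cell whose error probability is at most the cell's average.

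## 6 Extensions

### 6.1 A Variant for Every Pair

Let $\mu$ be a measurable bijection of $(0,1)$ that preserves the uniform law. The *$\mu$-variant* of [3] transmits $X_{n+1}=F_X^{-1}(\mu(F_{\Theta_0|Y^n}(\Theta_0|Y^n)))$. It is the scheme of Section 2 for the family $(W_{\mu(\theta)})$, which has the same $Q$ and $I$. In [3], such variants are used to remove fixed points for DMCs and in a continuous example. We show that a good variant always exists.

**Theorem 6.1.** *For every input/channel pair with $0<I<\infty$, there is a $\mu$ such that $(W_{\mu(\theta)})$ satisfies (P2) and (P3). This single variant has exponentially decaying $p(n,R)$ at every $R\in(0,I)$. It also satisfies $n^{-1}\sum_{k\le n}\eta(X_k)\to\mathbb E\eta(X)$ a.s. for every integrable $\eta$.*

*Proof.* Since $I>0$, there is a Borel set $B$ such that $b(\theta)=W_\theta(B)-Q(B)$ is not a.e. zero. As $\int b=0$, we can choose $c>0$ such that the first and last sets of the partition
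$$\mathcal A_0:\quad\{b<-c\},\quad\{-c\le b<0\},\quad\{0\le b\le c\},\quad\{b>c\}$$
have positive measure.

The distributions on $\mathbb R$ form a separable space under the Prokhorov metric, and $\theta\mapsto W_\theta$ is Borel. We can therefore successively refine $\mathcal A_0$ into countable Borel partitions $\mathcal A_k$ with the following property. Each $A\in\mathcal A_k$, $k\ge1$, has diameter at most $2^{-k}$, and so does $\{W_\theta:\theta\in A\}$.

To each non-null cell $A$, assign an open interval $\hat A$ of the same measure. Place the intervals of $\mathcal A_0$ side by side in the order listed. Place those of each later generation side by side within their parent's interval.

Almost every $\theta$ lies in a non-null cell of each generation. Let $\Lambda(\theta)$ be the common point of the closures of the corresponding intervals. The map $\Lambda$ is Borel. It preserves Lebesgue measure, because it sends each cell into an interval of equal measure and the mesh tends to zero.

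Let $U$ be the full-measure set of points that lie in an open interval of every generation. A value $\Lambda(\theta)\in U$ determines all the cells containing $\theta$, so $\Lambda$ is injective on $\Lambda^{-1}(U)$. By the Lusin–Souslin theorem [17, §15.A], it has a Borel inverse $\mu$ on a Borel set $U'\subseteq U$ of full measure. This inverse preserves measure and maps $\hat A\cap U'$ into $A$.

Delete an uncountable Borel null set from $U'$. The complements of $U'$ and $\mu(U')$ are then uncountable Borel null sets. Extend $\mu$ by a Borel isomorphism between them [17, §15.B].

The diameter bounds make $\theta\mapsto W_{\mu(\theta)}$ continuous on $U'$, which is (P3). The order of the four initial intervals gives the hypothesis of Lemma 3.1(1), with $h=\mathbf 1_B$ and a smaller constant if necessary. So (P2) holds. Theorem 5.2 gives the error bound, and ergodicity gives the limit for $\eta$. ∎

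### 6.2 Pointwise Achievability

Let $\mathbb P_\theta$ be the law of the scheme started at $\Theta_0=\theta$. Under (P1), statement 3 of Theorem 4.1 holds under $\mathbb P_\theta$ for almost every $\theta$. For a prescribed point we need two further assumptions.

**Proposition 6.2.** *Assume (P1), and fix $\theta\in(0,1)$. Suppose that under $\mathbb P_\theta$:*

*(a) the mass of the Lebesgue-singular part of the law of $\Theta_k$ tends to zero;*

*(b) every $G_k$ a.s. has a positive lower derivative at $\theta$.*

*Then for every $R\in(0,I)$ we have $T_n(R)\to0$ $\mathbb P_\theta$-a.s., and the error probability of the optimal fixed rate rule under $\mathbb P_\theta$ tends to zero.*

*Proof.* Let $A$ be the full-measure set of starting points for which statement 3 holds. By (a), $\mathbb P_\theta(\Theta_{k+1}\in A)\to1$. Take $R<R'<I$. By (b), for fixed $k$ and all large $n$,
$$|G_k(\theta\pm2^{-nR})-\Theta_{k+1}|\ge2^{-(n-k)R'}.$$
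The Markov property and monotonicity give $T_n(R)\to0$ a.s. on $\{\Theta_{k+1}\in A\}$. Letting $k\to\infty$ proves the first claim.

By (2), a decoding error at a large time $n$ implies $\min(\Theta_{n+1},1-\Theta_{n+1})\le T_n(R')$. Fix $\varepsilon>0$. By (a), the law of some $\Theta_k$ is at most a constant $C$ times Lebesgue measure, plus a measure of mass $\varepsilon$. Invariance of Lebesgue measure preserves this bound at all later times. The error probability is thus eventually at most $2Ct+\varepsilon+\mathbb P_\theta(T_n(R')>t)$, for any $t>0$. Let $n\to\infty$, and then $t,\varepsilon\downarrow0$. ∎

Condition (a) holds when the chain is aperiodic and positive Harris recurrent, which is the setting of the pointwise result in [3]. Condition (b) takes the place of the regularity assumed there. It holds if $W_t=f(t,\cdot)Q$ for every $t$ and $f$ is lower semicontinuous in its first argument.

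## 7 Discussion

For pairs with $0<I<\infty$, the achievability of $I$ by posterior matching is decided by a single channel use: every cut of the normalized input interval must be visible at the output. A uniform version of this condition, together with weak continuity, gives exponential reliability at all rates below $I$. A fixed rearrangement can always supply both.

Some questions remain. Theorem 5.2 shows that the fixed rate exponent is positive but does not determine it, and we do not claim that it exceeds the exponent of the randomized scheme of [5] on DMCs. We do not know whether (P3) can be dropped from that theorem, nor the exact condition for a positive exponent when $z$ oscillates at an endpoint. Finally, outside Proposition 6.2 our error probabilities are averaged over the message point. That proposition does not cover finite output alphabets, for which the state started at a fixed point has a discrete law.

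## Appendix: Remaining Proofs

*Proof of Lemma 2.1.* Suppose that $\Theta_n$ is uniform and independent of $Y^{n-1}$, as is true for $n=1$. Then $(\Theta_n,Y_n)$ is independent of $Y^{n-1}$ and has density $f$. Given $Y^n$, the variable $\Theta_n$ has the continuous c.d.f. $F_{Y_n}$. Hence $\Theta_{n+1}$ is conditionally uniform, and $\Theta_n=\omega_{Y_n}(\Theta_{n+1})$ a.s. Induction and the time homogeneity of the recursion prove claim 1. Repeated use of (1) proves claim 2, and identifies $G_n$ as the posterior c.d.f.

Each $\Theta_k$ a.s. avoids the null set on which $W_\theta\ne f(\theta,\cdot)Q$. By induction, $(\Theta_0,Y^n)$ therefore has density $g_n(\theta)=\prod_{k\le n}f(G_{k-1}(\theta),Y_k)$ with respect to the product of Lebesgue measure and $Q^n$. Since $Y^n\sim Q^n$, this is the posterior density. ∎

*Proof of Lemma 3.1.* **Claim 1.** Put $\Gamma(\theta)=\int_0^\theta b=-\int_\theta^1b$. For $\theta\le\theta_*$ we have $|\Gamma(\theta)|\ge c\min(\theta,c)\ge c^2\theta$. Similarly, $|\Gamma(\theta)|\ge c^2(1-\theta)$ for $\theta\ge\theta_*$. Therefore
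$$d(\theta)\ge\Big|\int h\,dW_{[0,\theta]}-\int h\,dW_{[\theta,1]}\Big|=\frac{|\Gamma(\theta)|}{\theta(1-\theta)}\ge c^2,$$
and $z_*\le\sqrt{1-c^4}$.

**Claim 2.** Take $h$ strictly increasing. Then $b$ is nondecreasing and has mean zero. It is nonconstant, because $I>0$ forces $X$ to be nondegenerate. Claim 1 applies. The law of $x+Z$ is weakly continuous in $x$, and $F_X^{-1}$ is continuous outside a countable set. This gives (P3).

**Claim 3.** Suppose there are $k$ inputs. Then $W_\theta$ is piecewise constant with at most $k-1$ breakpoints, so (P3) holds. Only intervals with a breakpoint in their interior contribute to $\kappa(\delta)$, and each contributes at most $\delta\log k$. This gives (P4).

For small $\theta$ we have $W_{[0,\theta]}=P_{Y|X=x_{\min}}$, and so
$$d(\theta)\ge d_{TV}(P_{Y|X=x_{\min}},Q).$$
Under (P1) the right side is positive. The same argument applies near $1$, and continuity of $z$ on the remaining compact interval gives (P2).

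Finally, choose $B$ such that $P_{Y|X}(B|x)$ is not constant in $x$, and sort the inputs by this value. Claim 1 applies with $h=\mathbf 1_B$. With two inputs, the given order is already sorted for $B$ or for its complement. ∎

*Proof of Lemma 5.2.* We use a drift inequality for the time-reversed chain. For $u\in(0,1)$, let
$$U=\omega_{Y_1}\circ\cdots\circ\omega_{Y_m}(u),\qquad P_mh(u)=\mathbb Eh(U).$$
Put $v(u)=\min(u,1-u)$ and $w=v^{-1/4}$.

For $x\in[0,1]$, checking the cases $x\ge u$ and $x<u$ gives
$$|\mathbf 1\{x\ge u\}-x|\le\frac{\sigma(x)}{\sqrt{v(u)}}.$$
By (1), $U\le t$ exactly when $G_m(t)\ge u$. Since $\mathbb EG_m(t)=t$, (4) yields
$$|\mathbb P(U\le t)-t|\le\alpha\,\sigma(t),\qquad\alpha\triangleq z_*^m/\sqrt{v(u)}.\tag{9}$$
It follows that $\mathbb P(v(U)<t)\le2t+2\alpha\sqrt t$. Integrating the tail of $w(U)$,
$$P_mw(u)\le\int_0^\infty\min(1,2x^{-4})\,dx+\int_0^\infty\min(1,2\alpha x^{-2})\,dx\le2+3z_*^{m/2}w(u).\tag{10}$$

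We may take $\varphi$ left-continuous. Let $\psi=2^{-s(\varphi-R')}$, with $s>0$ so small that $\int\psi=1-3\varepsilon$ for some $\varepsilon>0$. Let $C$ bound both the supremum of $\psi$ and the sum of the sizes of its jumps. The left side of (9) is at most $\min(1,\alpha)\le\sqrt\alpha$, so
$$P_m\psi\le1-3\varepsilon+Cz_*^{m/2}w.$$
Set $H=1+(\varepsilon/C)w$. Together with (10), this gives
$$P_m(\psi H)\le P_m\psi+\varepsilon P_mw\le1-\varepsilon+(C+3\varepsilon)z_*^{m/2}w.$$
Fix $m$ large enough that the right side is at most $(1-\varepsilon)H$.

By Lemma 2.1, the sequence $\Theta_{r+lm},\Theta_{r+(l-1)m},\ldots,\Theta_r$ is a Markov chain with transition operator $P_m$ and uniform initial law. Since $H\ge1$,
$$\mathbb E\prod_{j=0}^{l-1}\psi(\Theta_{r+jm})\le(1-\varepsilon)^l\int_0^1H,$$
and the integral is finite.

If $\sum_{k\le n}\varphi(\Theta_k)<nR'$, then the product of $\psi(\Theta_k)$ over one of the $m$ residue classes of $k$ is at least one. Markov's inequality and a union bound show that this has probability at most $m(1-\varepsilon)^{\lfloor n/m\rfloor}\int_0^1H$. ∎
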